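# The Power of Random Tie-Breaking in Hard Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A hard attention head needs a rule for choosing among positions with equal scores. Hahn (2020) takes the leftmost one and remarks that his lower bounds tolerate a random choice. We ask whether a random choice lets transformers recognize any new language, and show that it does. We give an explicit language that a two-layer transformer recognizes with vanishing error using a single random choice, and that a three-layer transformer recognizes with zero error. No transformer with fixed tie-breaking recognizes it, whatever its scores, activation functions and positional embeddings. Removing the randomness costs Θ(log log n) layers, or at least $n^{1-o(1)}$ steps of chain of thought. Two layers are the fewest for which such a separation exists. We also prove a limitation that does survive random ties, which places the resulting class strictly between deterministic hard attention and AC⁰.

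## 1 Introduction

The theory of hard attention usually treats ties as a matter of convention. Hahn (2020) resolves them to the left, and notes in his first footnote that the analysis carries over to random selection. This is true in the following sense. Once all random choices have been drawn, fixing a small fraction of the input makes the transformer ignore nearly all the rest. However, which symbols must be fixed depends on the draw, whereas a counterexample to recognition has to work for many draws at once.

This leaves a basic question: **can a hard attention transformer recognize more languages if it breaks ties at random?**

There are reasons to expect that it cannot. Hard attention lies within AC⁰, the class of constant-depth, polynomial-size circuits (Hao et al., 2022), and randomness adds nothing to AC⁰ (Ajtai and Ben-Or, 1984). A random tie does let a head sample a position, and so tell inputs with few ones from inputs with many. But a recognizer must also be reliable on every input in between.

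We show that the answer is nevertheless yes. Write Fixed for the languages recognized with fixed tie-breaking. Write Zero and Bounded for those recognized with random tie-breaking and zero or bounded error. We prove, without complexity-theoretic assumptions, that

$$\mathrm{Fixed}\subsetneq\mathrm{Zero}\subseteq\mathrm{Bounded}\subsetneq\mathrm{AC}^0 .$$

The first separation rests on a system of local checks with two properties. Every input that passes them contains an overwhelming majority, which sampling can find. Yet even $n^{1-o(1)}$ symbols of such an input never determine which way the majority goes.

Section 2 reviews earlier work, and Sections 3 and 4 define the model and the languages. Section 5 treats fixed tie-breaking, Section 6 treats random tie-breaking, and Section 7 discusses the results.

## 2 Related Work

**Prior Work on Hard Attention.** Hahn (2020) used input restrictions to show that hard attention cannot recognize Parity or Dyck languages. Hao et al. (2022) proved the inclusion in AC⁰. Barceló et al. (2024) showed that it is strict, using the language accepted by Ajtai's (1983) approximate majority circuits. This does not answer our question, because sampling gives no guarantee on the nearly balanced words of that language. Amiri Bavandpour et al. (2025) extended restriction arguments to chain of thought.

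Tie-breaking is known to matter in two other settings. With causal masking and no positional embeddings, leftmost attention is weaker than rightmost attention (Jerad et al., 2025, building on Yang et al., 2024). Both are special cases of our fixed rules. Averaging over all tied positions computes majority and so leaves AC⁰ (Merrill et al., 2022). Our heads always read a single position.

**Randomness in Restricted Models.** Linear-size constant-depth circuits cannot compute approximate majority deterministically (Chaudhuri and Radhakrishnan, 1996), and randomness saves depth for approximate counting (Viola, 2014). These advantages of randomness concern promise problems. For total functions, Wang and Wu (2026) recently separated randomized communication from deterministic communication with an NP oracle, with a lower bound of $n^{\Omega(1)}$. Our setting calls for a lower bound of $n^{1-o(1)}$ on the size of restrictions, together with a constant-depth algorithm on only $n$ positions.

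**Sources of the Methods.** Making a promise problem total by attaching a proof of the promise is the idea behind cheat sheets (Aaronson et al., 2016). Hiding a bit from boundedly many probes is the goal of private circuits (Ishai et al., 2003). Lemma 3 uses the polynomial argument by which Balister et al. (2018) found the smallest percolating sets in line percolation. Lemma 5 is a greedy version of Hahn's depth reduction, in the spirit of Chaudhuri and Radhakrishnan; we regard it as a tool. The coupon test is a variant of the covering test of Lautemann (1983), and the hypothesis of Theorem 8 resembles the adversary method of Ambainis (2002).

## 3 Self-Attention

We use the model of Hahn (2020). An input is $x=x_1\dots x_n$, where $x_n$ is an end marker and the other symbols are bits. The activation $y_i^{(0)}$ is a function of $x_i$ and a positional embedding $p_i$. There are $L\ge1$ layers with $H\ge1$ heads each. In layer $k$, head $h$ at position $i$ gives each position $j$ a score computed from $y_i^{(k-1)}$ and $y_j^{(k-1)}$, and selects a position $j_h$ of maximal score. Then

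$$y_i^{(k)}=f_k\big(y_i^{(k-1)},y_{j_1}^{(k-1)},\dots,y_{j_H}^{(k-1)}\big).$$

In general, all these functions are arbitrary and may depend on the positions and on $n$. This includes masking. We call a transformer **standard** if it has fixed dimension, dot-product scores, ReLU networks $f_k$, and weights and embeddings that do not depend on $n$.

**Fixed and Random Ties.** With **fixed ties**, each triple $(k,h,i)$ has a priority order on the positions and selects the first maximizer in that order. With **random ties**, each triple independently selects a uniformly random maximizer. Equivalently, the priority orders are drawn uniformly and independently before the input is read.

**Language Recognition.** The answer is a function of $y_n^{(L)}$. Recognition with **bounded error** means that on every input the answer is right with probability at least 2/3. Recognition with **zero error** means that the answer is never wrong, but may be "don't know" with probability at most 1/3. The classes Fixed, Zero and Bounded refer to general transformers with constant $L$ and $H$.

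With **chain of thought**, the transformer repeatedly appends a token computed from the top activation of the last position. A new position attends to itself and to earlier positions, whose activations are not recomputed. The final token gives the answer.

A **restriction** $\rho$ assigns values to some input positions. For a set $D$ of inputs, $D_\rho$ denotes the members of $D$ that agree with $\rho$. We write log for the binary logarithm.

## 4 Two Languages

**Consensus.** For an integer $d\ge16$, put

$$q=2^d,\qquad m=q^d,\qquad r=\lfloor q/d^4\rfloor,\qquad \alpha=2/d^3,\qquad n_d=2q^2m=2^{(d+1)^2}.$$

A **picture** is a map $\pi:[q]^d\to\{0,1\}$. A **line** is a set of $q$ points obtained by fixing all coordinates but one. A picture is **coherent** if on every line it is constant apart from at most $r$ points. A **$j$-block** is obtained by fixing the last $d-j$ coordinates.

Agreement along lines forces agreement overall, by a standard hybrid argument.

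**Lemma 1.** *In a coherent picture, the minority value occupies at most a fraction $\alpha$ of each block, and in particular of the whole grid.*

*Proof.* Let $\mu\le1/2$ be this fraction. Draw points $u,v$ of the block independently and uniformly, and walk from $u$ to $v$ by replacing one coordinate at a time. Given the coordinates they share, two consecutive points of the walk are independent and uniform on a line. Their values therefore differ with probability at most $2r/q$. Hence
$$\mu\le2\mu(1-\mu)=\Pr[\pi(u)\ne\pi(v)]\le 2dr/q\le\alpha.\qquad∎$$

To make coherence locally checkable, we give each line $\lambda=(\lambda_1,\dots,\lambda_q)$ its own **tally bits** $t_{j,s}$, for $1\le j,s\le q$. With the conventions $t_{j,0}=1$ for $j\ge0$ and $t_{0,s}=0$ for $s\ge1$, the **checks** for this line are

$$t_{j,s}=t_{j-1,s}\vee\big(t_{j-1,s-1}\wedge\pi(\lambda_j)\big)\quad(1\le j,s\le q),\qquad\qquad \neg t_{q,r+1}\vee t_{q,q-r}.$$

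The first group forces $t_{j,s}$ to say whether at least $s$ of the first $j$ points carry a one. The last check then says that the line has at most $r$ or at least $q-r$ ones. Every check reads at most four bits.

There are $dm/q$ lines. So there are $m(1+dq)<n_d/2$ picture and tally bits, and at most that many checks. An input of length $n_d$ stores these bits in lexicographic order, starting at position $n_d/2+1$. Its other bits are ignored. This offset keeps the positions used for different $d$ disjoint.

Call such an input **valid** if it passes all checks. Consensus is the set of valid inputs, over all $d\ge16$, whose picture has majority 1. It is decidable in polynomial time.

**Surjectivity.** Let $M$ be a power of two. An input lists $2M$ numbers of $\log(2M)$ bits each, and belongs to Surjectivity if each of $1,\dots,M$ occurs in the list. This condition is a polynomial-size AND of ORs of ANDs, so the language is in AC⁰. It will mark the limit of what random ties can do.

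## 5 Results for Fixed Tie-Breaking

We first show that Consensus is out of reach with fixed ties, and measure how far.

**Theorem 2.** *Consider transformers with fixed ties that decide* Consensus *on all inputs of length $n=n_d$.*

*(a) Every such transformer satisfies $(3H+3)^L>d/(12\log d)$. In particular,* Consensus ∉ Fixed.

*(b) If chain of thought is allowed and $L,H$ are constant, some input requires $n\cdot2^{-O(\sqrt{\log n}\,\log\log n)}$ steps or more.*

*(c) One head and $3\log d+O(1)$ layers suffice. Hence, for every constant $H$, the least sufficient depth is $\Theta(\log\log n)$.*

**Proof Idea of the Theorem.** Hahn's criterion does not apply to Consensus, since fixing four bits can violate a check and force rejection. We therefore work inside the set of valid inputs. Within this set, no small restriction decides the language, but some small restriction always decides the transformer. The first half of this claim is the following lemma.

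**Lemma 3 (Extension Lemma).** *Let $D$ be the set of valid inputs of length $n=n_d$. If $\rho$ fixes at most $n/d^{5d}$ positions and $D_\rho\neq\emptyset$, then $D_\rho$ contains both a member and a non-member of* Consensus.

For the second half, we track how much each activation can still vary.

**Definition 4.** A layer is **$c$-local on $D$** if, as the input ranges over $D$, each activation of the layer takes at most $c$ values and is a function of some fixed set of at most $c$ input positions.

**Lemma 5 (Depth Reduction on a Set).** *Let ties be fixed, let $D$ be any nonempty set of inputs of length $n$, and let $c\ge H+1$ be an integer. Suppose layer $k$ is $c$-local on $D$. Then there is a restriction $\rho$ fixing at most $2(n/c)\ln(nHc)$ positions such that $D_\rho\ne\emptyset$ and layer $k+1$ is $c^{3H+3}$-local on $D_\rho$.*

**Corollary 6.** *Let ties be fixed and let $c\ge H+1$ be an integer. Put $c_k=c^{(3H+3)^k}$, and assume $c_L\le\sqrt n$. For every nonempty $D$ there is a restriction $\rho$ fixing at most $9(n/c)\ln n$ positions such that $D_\rho\neq\emptyset$, all layers are $c_L$-local on $D_\rho$, and $y_n^{(L)}$ is constant on $D_\rho$.*

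*Proof.* Layer 0 is $c$-local, and locality passes to subsets. Apply Lemma 5 with $c_0,\dots,c_{L-1}$ in turn. Since $Hc_k\le n$ and $\sum_k1/c_k\le2/c$, this fixes at most $8(n/c)\ln n$ positions. Finally, fix the at most $c_L\le n/c$ positions that determine $y_n^{(L)}$, copying their values from a remaining input. ∎

These statements give the two lower bounds.

*Proof of Theorem 2(a) and (b).* Let $D$ be the set of valid inputs and take $c=d^{6d}$. Since $9\ln n\le9(d+1)^2\le d^d/2$, we have

$$9(n/c)\ln n\le n/(2d^{5d}).\tag{1}$$

For (a), suppose $(3H+3)^L\le d/(12\log d)$. Then $c\ge H+1$ and $\log c_L\le d^2/2$, so Corollary 6 applies. The answer is constant on $D_\rho$. By (1) and Lemma 3, it is wrong on some input in $D_\rho$.

For (b), we have $c_L=2^{O(d\log d)}\le\sqrt n$ for large $d$. Apply Corollary 6 to the $n$ input positions. The first generated token is then constant.

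We now make the activations at generated positions constant, one position and one layer at a time. At each stage, the query is already constant, as are the activations it can read at generated positions. Among the pairs (position, activation value) that occur on some remaining input, take the one that the head ranks highest, using its priority order for ties. If this pair belongs to an input position, fix at most $c_L$ symbols so that it occurs on all remaining inputs. Otherwise it already does. The head now always selects this pair, and the remaining set is nonempty.

Each generated token thus costs at most $LHc_L$ further positions. If $s$ steps always suffice, the answer is constant after $s$ such rounds. Lemma 3 and (1) give $sLHc_L>n/(2d^{5d})$. Since $d\le\sqrt{\log n}$, this is the claimed bound. ∎

### 5.1 Proving the Extension Lemma

Choose an input in $D_\rho$, with picture $\pi$, and a bit $b$. We construct an input in $D_\rho$ whose picture has majority $b$.

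**Stage 1.** Let $S$ consist of the points whose picture bit is fixed by $\rho$, together with all points of every line that has a fixed tally bit. As $2q^3\le16^d\le d^d$,

$$|S|\le\frac{qn}{d^{5d}}=\frac{2q^3m}{d^{5d}}\le\Big(\frac q{d^4}\Big)^d<(r+1)^d .$$

**Stage 2.** The real polynomials in $d$ variables with degree at most $r$ in each variable form a space of dimension $(r+1)^d$. Hence some nonzero $P$ in this space vanishes on $S$. Let $Z\supseteq S$ be its zero set in $[q]^d$.

The total degree of $P$ is at most $dr$, so the Schwartz–Zippel bound gives $|Z|\le(dr/q)m<m/2$. On a line, $P$ is a univariate polynomial of degree at most $r$. Thus **every line either lies inside $Z$ or meets $Z$ in at most $r$ points.**

**Stage 3.** Let $\pi'$ equal $\pi$ on $Z$ and $b$ elsewhere. Its majority is $b$. On a line inside $Z$, it equals $\pi$. On any other line, it equals $b$ apart from at most $r$ points. So $\pi'$ is coherent.

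Write down $\pi'$ with its correct tallies, and keep the ignored bits. This input is valid. It agrees with $\rho$, because $\pi'=\pi$ on $S$ and the tallies of a line depend only on the values along that line. ∎

### 5.2 Proving the Depth Reduction Lemma

An **event** is a statement "$y_j^{(k)}=u$", where $u$ is a value this activation takes on $D$. A **query** is a triple $(i,h,z)$, where $h$ is a head of layer $k+1$ and $z$ is a value of $y_i^{(k)}$ on $D$. There are at most $nc$ events and $nHc$ queries.

Each query orders the events by decreasing score, then by the head's priority order. Remaining ties concern mutually exclusive events at one position and are ordered arbitrarily. On an input with $y_i^{(k)}=z$, head $h$ at position $i$ selects the first event that holds.

We shrink a nonempty set $E$, initially $D$, by fixing positions. An event is **possible** if it holds somewhere on $E$. The **shortlist** of a query consists of its first $c^3$ possible events, or all of them if there are fewer. A query is **settled** if every input in $E$ satisfies an event on its shortlist. Shrinking $E$ can only move a surviving event forward, so settled queries stay settled.

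Suppose $U>0$ queries are unsettled. Each has more than $c^3$ possible events, so $n>c^2$. By averaging, some event lies on at least $Uc^3/(nc)$ of their shortlists. Pick an input in $E$ on which this event holds, and fix the at most $c$ positions that determine it to their values on that input. The set $E$ stays nonempty, and the event now holds throughout $E$. This settles at least a fraction $c^2/n$ of the unsettled queries.

All queries are therefore settled after at most

$$\big\lceil(n/c^2)\ln(nHc)\big\rceil\le2(n/c^2)\ln(nHc)$$

rounds, each of which fixes at most $c$ positions.

On the final set, $y_i^{(k+1)}$ is determined by the value of $y_i^{(k)}$ and one shortlisted event per head. It therefore takes at most $c\cdot c^{3H}$ values. It is also a function of $y_i^{(k)}$ and of the at most $Hc^4$ activations named on the shortlists of position $i$. So it depends on at most $c(1+Hc^4)\le c^6$ input positions. Both bounds are at most $c^{3H+3}$. ∎

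### 5.3 Matching the Depth Bound

Here and in Section 6 we use a coupon estimate. If at least $N/2$ items each draw one of $g$ coupons, independently and uniformly, then

$$\Pr[\text{some coupon is not drawn}]\le g\,e^{-N/(2g)}.\tag{2}$$

*Proof of Theorem 2(c).* With general scores, one layer with one head evaluates a level of up to $n$ AND and OR gates. Each gate has a position, which attends to an input with the deciding value if one exists. The checks thus take $O(1)$ layers. It remains to find the majority of a coherent picture.

The majorities of the 0-blocks are the picture bits. Suppose those of the $j$-blocks are known, with $j<d$. Put $j'=\min(2j+1,d)$ and $N=q^{j'-j}$. A $j'$-block consists of $N$ many $j$-blocks. By Lemma 1, at most $2\alpha N$ of them disagree with its majority.

Let $g=\lfloor2\alpha N\rfloor+1\le4\alpha N$. Assign a random coupon to each of the $N$ majority bits, and test whether every coupon is held by a one. If the majority is 0, there are fewer than $g$ ones, and the test rejects. If it is 1, then by (2) the test rejects with probability at most $2^{d^2}e^{-d^3/16}<1/2$.

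Take the OR of $N$ independent tests. A union bound over the at most $2^N$ bit patterns shows that some fixed choice of assignments is always right. This is a circuit of depth three with at most $N^2$ gates per level. Over all $j'$-blocks, a level has at most $q^{d-j'}N^2\le q^{d+1}<n$ gates. After $\lceil\log(d+1)\rceil$ rounds we reach $j=d$. ∎

## 6 Results for Random Tie-Breaking

With random ties, a small standard transformer suffices.

**Theorem 7.** *The following standard transformers with random ties and five heads exist. Their activations are vectors of $O(\log n)$-bit integers.*

*(a) A two-layer transformer that recognizes* Consensus *with error $O((\log n)^{-3/2})$, and whose answer depends on a single random choice.*

*(b) A three-layer transformer that recognizes* Consensus *with zero error, and answers "don't know" with probability $\exp(-\Omega((\log n)^{3/2}))$.*

*Proof.* Every head performs a **lookup**. Position $j$ offers an integer label $\ell_j$, its square, and a flag $\varphi_j\in\{0,1\}$. The querying position holds an integer $a$. The score is the dot product

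$$(4a,-2,1)\cdot(\ell_j,\ell_j^2,\varphi_j)=2a^2-2(a-\ell_j)^2+\varphi_j .$$

If label $a$ occurs, the head selects a position with that label, preferring flagged ones. From the returned label and flag, the network computes $\mathrm{ReLU}(\varphi-|a-\ell|)$. This is 1 if a flagged position with label $a$ exists and 0 otherwise, however ties are broken. A lookup can therefore do three things:

- read a prescribed position, using $\ell_j=j$;
- test whether a labelled set contains a flagged position;
- sample uniformly from a labelled set, using no flags.

For each $d$, assign the checks to distinct positions strictly between $n_d/2$ and $n_d$. The embedding of a position $i\in(n_d/2,n_d]$ stores $i$, $i^2$, $n_d$, the roles of $i$, and the type and addresses of its check. For each role, it also stores a label with its square. The label is $n_d$ if $i$ has that role and 0 otherwise. Positions outside these intervals store their index and its square and have no role. The intervals are disjoint, so the embeddings do not depend on the input length. If the last position is not one of the $n_d$, the transformer rejects.

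In both constructions, four heads of layer 1 read the bits of each check, and the network flags the violated checks.

(a) With the fifth head of layer 1, position $n$ samples a picture bit. In layer 2, it tests for a violated check. It accepts if there is none and the sampled bit is 1. Invalid inputs are always rejected. On valid inputs, Lemma 1 bounds the error by $\alpha=2/d^3$.

(b) Designate the first $g=\lfloor\alpha m\rfloor+1\le2\alpha m$ picture positions as coupons.

- In layer 1, each picture position samples a coupon. It copies the coupon's index and its square, and uses this index as its label in the next layer.
- In layer 2, each coupon tests, for $b=0,1$, whether it was drawn by a picture position carrying $b$. Positions belonging to smaller $d$ draw their own coupons and do not interfere.
- In layer 3, position $n$ tests for a violated check and, for $b=0,1$, for a coupon not drawn by any $b$.

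The transformer rejects if a check is violated. Otherwise it answers $b$ if all coupons were drawn by positions carrying $b$, and "don't know" if this holds for neither value.

On a valid input, the minority has at most $\alpha m<g$ points and cannot draw all coupons. So the answer is never wrong. By (2), the majority misses a coupon with probability at most $2^{d^2}e^{-d^3/8}\le e^{-d^3/16}$. ∎

Theorems 2 and 7 show that lower bounds by restriction need not transfer to random ties. The next theorem gives a criterion that does. A transformer cannot notice a change whose location is unpredictable both from the old input and from the new one.

**Theorem 8.** *Let a transformer with random ties be given, and put $\delta=\frac12(3H+3)^{-L}$. Let $X,Y$ be jointly distributed inputs of length $n$ such that, for every $i$, almost surely*

$$\Pr[X_i\ne Y_i\mid X]\le\varepsilon\qquad\text{and}\qquad\Pr[X_i\ne Y_i\mid Y]\le\varepsilon .$$

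*Then the probabilities of accepting $X$ and $Y$ differ by $O(\varepsilon\,n^{1-\delta}\log n)$.*

Before proving it, we derive the comparison of classes.

**Corollary 9.** Parity*, the Dyck languages and* Surjectivity *are not in* Bounded*. Moreover,*
$$\mathrm{Fixed}\subsetneq\mathrm{Zero}\subseteq\mathrm{Bounded}\subsetneq\mathrm{AC}^0 .$$

*Proof.* For each language we give a member $X$ and a non-member $Y$ with $\varepsilon=O(\log n/n)$. By Theorem 8, their acceptance probabilities differ by $o(1)$, while bounded error requires a difference of at least 1/3.

For Parity, draw $X$ uniformly from the even words and flip a uniformly random bit.

For the Dyck languages, use one type of bracket. Let $X$ consist of $k$ opening brackets, a uniformly random arrangement of $k$ opening and $k$ closing brackets, and $k$ closing brackets. Turn a random closing bracket of the middle part into an opening one. The changed position is uniform among $k$ candidates given $X$, and among $k+1$ given $Y$.

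For Surjectivity, place $1,\dots,M$ in uniformly random distinct entries and fill the rest with 0. Replace a random nonzero entry by 0. The changed entry is uniform among $M$ candidates given $X$, and among $M+1$ given $Y$.

We turn to the inclusions. Priority orders can be absorbed into general scores, which eliminates all ties. Hence Fixed ⊆ Zero, and Theorems 2 and 7 make this strict. Replacing "don't know" by rejection gives Zero ⊆ Bounded.

For the last inclusion we follow Ajtai and Ben-Or (1984). Each draw of the priority orders gives a circuit of constant depth and polynomial size, with bounds depending only on $L$ and $H$ (Hao et al., 2022). By Hoeffding's inequality and a union bound, there are $O(n)$ draws such that on every input at least 3/5 of them are right. AC⁰ circuits can distinguish a fraction of ones at least 3/5 from one at most 2/5 (Ajtai, 1983). So Bounded ⊆ AC⁰, and Surjectivity makes this strict. ∎

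*Proof of Theorem 8.* Fix a draw of the priority orders. For large $n$, Corollary 6 applies with $c=\lfloor n^\delta\rfloor$ and fixes at most $w=O(n^{1-\delta}\log n)$ positions.

Apply it to the set of all inputs to obtain $\rho_1$. Remove the inputs that agree with $\rho_1$, apply it to the rest to obtain $\rho_2$, and continue until no input is left. Let $R(x)$ be the index of the first restriction with which $x$ agrees. The answer on $x$ is a function of $R(x)$.

If $R(Y)>R(X)$, then $Y$ differs from $X$ at a position fixed by $\rho_{R(X)}$. Given $X$, this has probability at most $\varepsilon w$. The same bound holds with $X$ and $Y$ exchanged. So the two answers differ with probability at most $2\varepsilon w$. Averaging over the draw proves the theorem. ∎

Finally, no separation can use fewer layers than Theorem 7(a).

**Theorem 10.** *A language recognized with bounded error by a one-layer transformer with random ties belongs to* Fixed.

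*Proof.* Only the heads at position $n$ matter, and their queries do not depend on the input. Let $A_h(x)$ be the set of pairs $(j,x_j)$ of maximal score for head $h$. Put $K=4H$, and call $h$ **large** on $x$ if $|A_h(x)|\ge(H+1)K$.

The **signature** of $x$ lists the maximal score of each head, which heads are large, and the sets $A_h(x)$ of the other heads. A transformer with fixed ties finds the signature in $(H+1)K$ layers, by letting each head read its best position not yet read. It suffices to show that the signature determines membership.

Let $x,x'$ have the same signature. Choose a set of at most $HK$ positions that includes those of $K$ pairs from $A_h(x')$, for each large $h$. Change $x$ into $x'$ one position at a time, starting with this set.

Every pair of an intermediate input occurs in $x$ or in $x'$, and pairs common to both are always present. So no maximal score increases, and the sets $A_h$ of the non-large heads stay the same. A large head retains at least $K$ pairs of $A_h(x)$ while the chosen set is being changed, and has at least $K$ pairs of $A_h(x')$ afterwards.

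Each step removes at most one pair from $A_h$ and adds at most one. It therefore changes the distribution of each head by at most $1/K$ in total variation. The acceptance probability moves by at most $H/K<1/3$, so no step changes membership. ∎

## 7 Discussion

Random selection is a third form of hard attention. It shares the known failures of fixed selection on Parity and Dyck languages, as Hahn's footnote anticipated. Yet it recognizes more languages, and a single random choice can replace almost linearly many steps of deterministic chain of thought.

The contrast with AC⁰ comes from size. Circuits remove randomness by running many copies in parallel, while a transformer has only $n$ positions. Our proof shows that a polynomial overhead is unavoidable. Pad the input to length $N=\lfloor n^{1+\delta}\rfloor$, with $\delta$ as in Theorem 8. Corollary 6 with $c=\lfloor N^\delta\rfloor$ then fixes $O(n^{1-\delta^2}\log n)$ positions, which is within the range of Lemma 3 for large $d$. So this much padding does not help.

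The same conclusion holds for circuits. Since one head evaluates a level of gates, circuits of any fixed depth need $n^{1+\Omega(1)}$ gates for Consensus. For each assignment of coupons, however, Theorem 7(b) describes a constant-depth circuit with $O(n)$ wires. Thus an explicit total function separates deterministic linear-size AC⁰ from zero-error distributions over such circuits.

These results concern expressivity in the limit. Consensus was built for the separation, its recognizers use tailored positional embeddings, and the lower bounds take effect only at very large lengths. We make no claim about trained models.

We leave two questions open. The first is whether Zero equals Bounded. The second is whether, for every language in Bounded, some restriction of $o(n)$ symbols decides membership on the set of *all* inputs. Consensus shows that this fails within the set of valid inputs.

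## 8 Conclusion

We asked whether breaking attention ties at random changes the languages that transformers recognize, and proved that it does. Two layers with one random choice, or three layers with zero error, recognize an explicit language for which fixed tie-breaking needs Θ(log log n) layers. One layer gains nothing, and no constant number of layers reaches all of AC⁰.

## References

S. Aaronson, S. Ben-David, and R. Kothari. 2016. Separations in query complexity using cheat sheets. *STOC*.

M. Ajtai. 1983. Σ¹₁-formulae on finite structures. *Annals of Pure and Applied Logic* 24.

M. Ajtai and M. Ben-Or. 1984. A theorem on probabilistic constant depth computations. *STOC*.

A. Ambainis. 2002. Quantum lower bounds by quantum arguments. *Journal of Computer and System Sciences* 64.

A. Amiri Bavandpour, X. Huang, M. Rofin, and M. Hahn. 2025. Lower bounds for chain-of-thought reasoning in hard-attention transformers. arXiv:2502.02393.

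P. Balister, B. Bollobás, J. Lee, and B. Narayanan. 2018. Line percolation. *Random Structures & Algorithms*. arXiv:1403.6851.

P. Barceló, A. Kozachinskiy, A. W. Lin, and V. Podolskii. 2024. Logical languages accepted by transformer encoders with hard attention. *ICLR*.

S. Chaudhuri and J. Radhakrishnan. 1996. Deterministic restrictions in circuit complexity. *STOC*.

M. Hahn. 2020. Theoretical limitations of self-attention in neural sequence models. *TACL* 8. arXiv:1906.06755.

Y. Hao, D. Angluin, and R. Frank. 2022. Formal language recognition by hard attention transformers: Perspectives from circuit complexity. *TACL* 10.

Y. Ishai, A. Sahai, and D. Wagner. 2003. Private circuits: Securing hardware against probing attacks. *CRYPTO*.

S. Jerad, A. Svete, J. Li, and R. Cotterell. 2025. Unique hard attention: A tale of two sides. *ACL*.

C. Lautemann. 1983. BPP and the polynomial hierarchy. *Information Processing Letters* 17.

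W. Merrill, A. Sabharwal, and N. A. Smith. 2022. Saturated transformers are constant-depth threshold circuits. *TACL* 10.

E. Viola. 2014. Randomness buys depth for approximate counting. *Computational Complexity* 23.

H. Wang and P. Wu. 2026. Efficient randomized communication without large monochromatic rectangles. arXiv:2609.20763.

A. Yang, D. Chiang, and D. Angluin. 2024. Masked hard-attention transformers recognize exactly the star-free languages. *NeurIPS*.
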